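# Inapproximability of Robust Network Design for H-topes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undirected robust network design with single-path oblivious routing, when the valid demands are those routable in a given undirected capacitated graph $H$. Olver and Shepherd gave a constant-factor approximation for these *H-topes* when $H$ is a tree, or embeds stochastically into trees with constant distortion. We show that their result does not extend to all $H$: every constant factor is NP-hard to achieve. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, the best achievable ratio is $\Omega(\sqrt{\log\log n/\log\log\log n})$. Unconditionally, the multipath relaxation has a gap of at least this order, and hierarchical hubbing can lose a factor $\Omega(\log\log n)$.

In all these instances, the aspect ratio $\Phi$ of the distances between terminals is at most $\log n$. In that range a doubly logarithmic bound is the most one can prove: we give a randomized hubbing algorithm with ratio $O(\log\Phi+\log\log n)$.

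*Keywords:* robust network design; oblivious routing; hardness of approximation

## 1. Introduction

In *robust network design* (RND), we buy capacity on the edges of an undirected network $G$, at linear cost, to serve every traffic matrix in a given universe. Each pair of terminals commits to one path before the traffic is known. Tree embeddings give an $O(\log n)$-approximation for any separable universe, as Gupta observed (see [11, 14]). Olver and Shepherd [20] showed that arbitrary universes can encode buy-at-bulk network design. The general problem therefore inherits the $\log^{1/4-\epsilon}n$ hardness of Andrews [2], which assumes $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.

Better results are known when the universe is itself described by a network. Let $H$ be a capacitated graph whose nodes include the terminals. The *$H$-tope* $\mathcal U_H$ consists of the demands that can be routed fractionally in $H$. If $H$ is a star, this is the hose model, which can be solved exactly [15]. If $H$ is a tree, the *hierarchical hubbing* algorithm of [20] is an 8-approximation. The same paper obtains a constant factor whenever $H$ has a stochastic embedding into trees with constant distortion.

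This leaves the case of a general undirected $H$. The analysis in [20] compares with dynamic routing, and that comparison can lose $\Omega(\log n)$: take $H$ to be an optimal dynamic reservation in the example of [14]. However, this does not limit how well the best *oblivious* solution can be approximated. We know of no earlier superconstant hardness result for undirected $H$-topes.

Our main result (§3) is that this problem has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. For each constant, the hardness holds on one fixed network to which the terminals are attached. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, the lower bound grows to $\Omega(\sqrt{\log\log n/\log\log\log n})$.

The obstacle to a reduction is that an $H$-tope contains many demands we did not ask for. Once $H$ has a path for each constraint of a hard problem, those paths can be concatenated, and all the resulting traffic must be served too. In §2 we show that this extra traffic is cheap if the girth of $H$ is large compared with the *total* cost of the edges of $G$. The reduction must therefore put the whole input into $H$ and keep $G$ tiny. This is the source of the second logarithm.

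In §4 we give two unconditional examples. In one, single-path routing costs $\Omega(\sqrt{\log\log n/\log\log\log n})$ times as much as multipath routing. In the other, hierarchical hubbing costs $\Omega(\log\log n)$ times the single-path optimum, whatever tree is used.

In §5 we show that hubbing achieves ratio $O(\log\log n)$ whenever the terminal distances have polylogarithmic aspect ratio, as they do in all our examples. Within that class, the worst-case loss of hubbing is thus $\Theta(\log\log n)$. Under the complexity assumption above, the approximation threshold of the class lies between $(\log\log n)^{1/2-o(1)}$ and $O(\log\log n)$.

**Other related work.** Olver [19] showed that the best hubbing solution for tree demands can be found in polynomial time. Fréchette et al. [13] showed that hubbing can lose $\Omega(\log n)$ when the universe is a single matrix. Al-Najjar et al. [1] proved hardness results for dynamic routing with general polytopes.

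Our reduction builds on work on metric labelling and 0-extension. From Chuzhoy and Naor [8] we take the idea of running many copies of a two-prover game, so that one step in the network can repair only a few of them. From Karloff et al. [16] we take the use of long edges to tie a terminal to its permitted labels. Chen and Zhu [7] recently proved an almost logarithmic lower bound for 0-extension under the unique games conjecture. These results do not apply directly here, because a routing template need not come from placing the nodes of $H$ in $G$. Our soundness proof has to handle arbitrary sets of edges.

### 1.1. Model and definitions

An instance consists of a connected undirected graph $G=(V,E)$ with costs $c\ge0$, terminals $W\subseteq V$, and an undirected graph $H$ with capacities $b\ge0$ and $W\subseteq V(H)$. As in [20], $H$ may have nonterminal nodes. We write $d$ for distance in $G$, and put $n=|V|+|V(H)|$. The *aspect ratio* $\Phi$ is the largest distance between terminals divided by the smallest nonzero one. Logarithms are to base 2.

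A *multipath template* gives each terminal pair $ij$ a distribution over $i$–$j$ paths of $G$. Let $\varphi_{ij}(e)$ be the probability that the path uses $e$. The template costs $\sum_e c(e)u(e)$, where
$$u(e)=\max_{D\in\mathcal U_H}\sum_{ij}D_{ij}\varphi_{ij}(e).$$
A *single-path template* uses one path $P_{ij}$ for each pair. The two optimal costs are denoted $\mathrm{MP}$ and $\mathrm{OPT}$, so $\mathrm{MP}\le\mathrm{OPT}$. The RND problem asks for $\mathrm{OPT}$. An optimal multipath template can be found by linear programming [5].

A *hierarchical hubbing* consists of a tree with leaf set $W$ and a map from its nodes to $V$ that fixes $W$. Each tree edge is sent to a shortest path. The route $P_{ij}$ is the image of the tree path from $i$ to $j$, and need not be simple.

We say that $G$ has *core* $G_0$ if it is obtained from $G_0$ by attaching each terminal as a leaf, through an edge of cost zero.

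Computing $u(e)$ is a weighted multiflow problem in $H$. Its linear programming dual gives the following formula.

**Lemma 1.** *The capacity $u(e)$ is the minimum of $\sum_{f\in E(H)}b(f)\ell_e(f)$ over lengths $\ell_e\ge0$ such that, for all terminals $i,j$, every $i$–$j$ path of $H$ has length at least $\varphi_{ij}(e)$.*

## 2. Routing when H has large girth

If $H$ is a tree, any placement of its nodes in $G$ defines a template. If $H$ has cycles, traffic may travel along one path of $H$ while the template imitates another. Large girth limits the amount of such traffic.

**Lemma 2.** *Let $H$ have girth greater than $2L$. Give each node of $H$ a distribution on $V$, with each terminal concentrated at itself. For each $f\in E(H)$, fix a coupling of the distributions at its ends, and let $d_f$ be the expected distance under this coupling. Then*
$$\mathrm{MP}\le\sum_{f\in E(H)}b(f)d_f+\frac{c(E)\,b(E(H))}{L}.$$
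*If all the distributions are point masses, the same bound holds for $\mathrm{OPT}$.*

*Proof.* Fix a shortest path between every two nodes of $G$. Let $q_f(e)$ be the probability that $e$ lies on the path between the coupled ends of $f$. Then $\sum_ec(e)q_f(e)=d_f$.

Two terminals $i,j$ are joined in $H$ by at most one path with at most $L$ edges. If there is such a path $Q$, place its nodes in $G$ one after another according to the couplings. Join consecutive positions by the fixed shortest paths, and extract a simple $i$–$j$ path. This gives $\varphi_{ij}(e)\le\sum_{f\in Q}q_f(e)$. Give every other pair an arbitrary path. For point masses, the result is a single-path template.

Take $D\in\mathcal U_H$, routed in $H$ along simple paths. The flow on paths with at most $L$ edges contributes at most $\sum_fb(f)q_f(e)$ to the load on $e$. Each unit of the remaining flow consumes more than $L$ units of capacity in $H$, so there are at most $b(E(H))/L$ such units. Multiply by $c(e)$ and sum over $e$. ∎

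## 3. Hardness of approximation

### 3.1. Overview of the reduction

**Theorem 1.** *The following hold for RND with undirected $H$-topes, even when $\Phi\le\log n$.*

*(a) For every integer $g\ge14$, there is a graph $G_0$ with $2^{O(g^2\log g)}$ nodes such that approximation within a factor $g/14$ is NP-hard on instances with core $G_0$.*

*(b) For some $\epsilon>0$, no polynomial-time algorithm has ratio $\epsilon\sqrt{\log\log n/\log\log\log n}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.*

We construct three graphs $\Theta_0,\Theta_1,\Theta_2$ that do not depend on the input, and covers $Y_0,Y_1,Y_2$ of them that do. In a negative instance, short lists of labels at adjacent nodes of $Y_0$ are usually far apart. A thinning operation raises the girth while preserving properties of this kind.

We thin twice. The first application produces $\Theta_1$, on which the core is built. The second makes the girth large compared with the total cost of the core. The graph $H$ is $Y_2$ with terminals attached.

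### 3.2. Coloured games

A *coloured game* is a bipartite multigraph with sides $U_0,U_1$ and edge set $F$. Its edges have colours from a set $C$, and every vertex meets exactly one edge of each colour. Each colour $k$ has a nonempty relation $R_k\subseteq\Sigma\times\Sigma$. A labelling $U_0\cup U_1\to\Sigma$ satisfies an edge of colour $k$ if the labels of its ends, in the order of the sides, form a pair in $R_k$. The *value* of the game is the largest fraction of edges that a labelling satisfies.

Feige et al. [12] show that, for some $\epsilon_0>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from those in which every 3-colouring has at least an $\epsilon_0$ fraction of monochromatic edges. Given such a graph on $\nu$ vertices, let $U_0$ and $U_1$ be copies of its vertex set, and let $|\Sigma|=3$. For each edge $vw$, create edges $v_0w_1$ and $w_0v_1$ with the relation "different". These split into five perfect matchings, which form five colours. For each vertex $v$, add five edges $v_0v_1$ in five further colours, with the relation "equal".

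A positive instance gives a game of value 1. In a negative instance, suppose the labellings of the two sides differ on a fraction $\eta$ of the vertices. Then a fraction $\eta$ of the equality edges fail, as do at least $\epsilon_0-\eta$ of the others. So the value is at most $1-\epsilon_0/2$.

The $r$-fold product is again a coloured game. By Raz's parallel repetition theorem [22], its value in the negative case is $2^{-\Omega(r)}$. Thus, for any $\delta\in(0,1/2)$, we obtain a game of value either 1 or at most $\delta$, with
$$|C|,|\Sigma|\le\delta^{-O(1)},\qquad |F|\le\nu^{O(\log(1/\delta))}.\tag{1}$$
Its colours and relations depend only on $\delta$.

### 3.3. Systems, covers and thinning

**Definition 1.** A *system* is a directed multigraph whose arcs are partitioned into *blocks*. Each block has the form $S\times S'$, where all the *sides* $S,S'$ have the same size $s$. Each node has a finite nonempty set of *options*. Each arc *accepts* certain pairs of options at its ends, and a loop accepts every pair of equal options. The value $\mathrm{val}$ of the system is the largest fraction of arcs that accept under a choice of one option per node.

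Paths and girth refer to the underlying undirected multigraph.

**Definition 2.** A system $Y$ *covers* a system $\Theta$ if there is a $t$-to-one map $\pi$ from $V(Y)$ onto $V(\Theta)$ with the following properties. The blocks of $Y$ consist of $t$ copies of each block $S\times S'$ of $\Theta$. The tail sides of these copies partition $\pi^{-1}(S)$, and their head sides partition $\pi^{-1}(S')$. The map $\pi$ takes each of these sides bijectively to $S$ or $S'$, respectively. Options and acceptance are inherited from $\Theta$.

When all blocks are single arcs, this is the usual notion of a graph lift. A lift has girth at least that of its base.

The next lemma uses Erdős's method of sampling and deletion [9]. We need one sample to work for all covers at once.

**Lemma 3 (Thinning).** *Let $\Theta$ have $q$ blocks, with sides of size $s$. Suppose each node has at most $2^\lambda$ options and lies in at most $\Delta$ of the $2q$ sides. Given $L$, put*
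$$K=10^4(\lambda+1),\qquad N=q(\Delta K)^{L+1}.$$
*One can sample a system $\Theta'$ on $V(\Theta)\times[N]$ with girth greater than $L$, whose blocks are single arcs, each a copy of an arc of $\Theta$. Every cover $Y$ of $\Theta$ induces a cover $Y'$ of $\Theta'$ on $V(Y)\times[N]$, whose arcs are copies of arcs of $Y$. With probability at least $0.98$, the system $\Theta'$ has at least $0.99\,qsKN$ arcs and*
$$\mathrm{val}(Y')\le\mathrm{val}(Y)+0.02\quad\text{for every cover }Y.$$
*The graphs can be constructed in time polynomial in $N$ and the sizes of the original graphs.*

*Proof.* For each block $S\times S'$, draw $sKN$ independent uniform arcs from $(S\times[N])\times(S'\times[N])$. Options and acceptance are inherited. Delete all arcs on cycles of length at most $L$, including loops and parallel pairs, to obtain $\Theta'$. To obtain $Y'$, reproduce the surviving arcs of each block in each of its copies.

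Consider the symmetric matrix whose $(v,v')$ entry is the expected number of samples joining $v$ to $v'$, counting both directions. Its row sums are at most $\Delta K$, and its entries are at most $\Delta K/N$. Given the ends of one sample, the expected number of paths of $l$ other samples between them is therefore at most $(\Delta K)^l/N$. A sample is a loop with probability at most $1/N$. So each sample is deleted with probability at most
$$\sum_{l=0}^{L-1}(\Delta K)^l/N\le10^{-4}.$$
By Markov's inequality, with probability at least $0.99$ at most 1% of the samples are deleted.

Next fix a block, and choose options on $S\times[N]$ and, separately, on $S'\times[N]$. Compare the fraction of its samples that accept with the fraction of all pairs that accept. By Hoeffding's inequality, the first exceeds the second by more than $0.01$ with probability at most $e^{-2(\lambda+1)sN}$. There are at most $q\,2^{2\lambda sN}$ choices of a block and options. With probability at least $0.99$, no such excess occurs.

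Assume both events hold, and choose options on $V(Y)\times[N]$. Pick a uniform arc $yy'$ of $Y$ and independent uniform $z,z'\in[N]$. Let $\alpha$ be the probability that the arc accepts the options of $(y,z)$ and $(y',z')$. Applying the second event to each copy of each block shows that at most a fraction $(\alpha+0.01)/0.99$ of the arcs of $Y'$ accept.

Now give each $y\in V(Y)$ the option of $(y,z_y)$, with the $z_y$ independent and uniform. Loops always accept, so the expected accepting fraction is at least $\alpha$. Hence $\alpha\le\mathrm{val}(Y)$. Finally, $\min\{1,(\alpha+0.01)/0.99\}\le\alpha+0.02$. ∎

### 3.4. A system in which lists stay far apart

Fix $g\ge14$ and put $m=2g^2$. Choose a prime field $\mathbb F$ with $\kappa:=|\mathbb F|-1$ between $100g$ and $200g$. The set of *coordinates* is $I=(\mathbb F\setminus\{0\})\times\mathbb F$.

Let $\Pi$ be the set of polynomials over $\mathbb F$ of degree at most 3. In the manner of the designs of Nisan and Wigderson [18], define
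$$I_\beta(p)=\{(x,\;p(x)+\beta x^4):x\ne0\}\qquad(p\in\Pi,\ \beta\in\{0,1\}).$$
The sets $I_0(p)$ and $I_1(p)$ are disjoint; call their union $I(p)$. A polynomial of degree 4 has at most four roots, so
$$|I_0(p)\cap I_1(p')|\le4\qquad\text{for all }p,p'\in\Pi.\tag{2}$$
Put $\delta=(100\,|I|\,m^2|\Pi|^2)^{-1}=g^{-O(1)}$, and fix a coloured game.

A *state* $\gamma$ has an entry $\gamma_{i,\beta}\in\Sigma$ for each $i\in I$ and $\beta\in\{0,1\}$. It is *admissible* for $\theta\in C^I$ if $(\gamma_{i,0},\gamma_{i,1})\in R_{\theta_i}$ for every $i$. A *$p$-step* may change the entries $(i,\beta)$ with $i\in I_{1-\beta}(p)$, and no others. Two sets of states are *close* if some member of one can be turned into a member of the other in fewer than $3g$ steps, using any polynomials.

The system $\Theta_0$ has node set $C^I$. For each $p\in\Pi$, group together the nodes that agree outside $I(p)$. Each resulting class $S$ gives a block $S\times S$ of *kind* $p$. The options at $\theta$ are the *lists*: nonempty sets of at most $m$ states admissible for $\theta$. An arc accepts two lists if they are close.

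The system $Y_0$ has node set $F^I$. Put $\omega$ and $\omega'$ in the same *$p$-class* if

- $\omega_i=\omega'_i$ for $i\notin I(p)$, and
- $\omega_i$ and $\omega'_i$ have the same end in $U_\beta$ for $i\in I_\beta(p)$, $\beta=0,1$.

Each $p$-class $S$ gives a block $S\times S$ of kind $p$. A game edge is determined by its colour and either end. Hence the map taking $\omega$ to its vector of colours makes $Y_0$ a cover of $\Theta_0$.

**Lemma 4.** *If the game has value at most $\delta$, then $\mathrm{val}(Y_0)\le0.03$.*

*Proof.* Fix lists $\mathcal L_\omega$. Give each block the list of a uniformly random member of its class, and write $\mathcal L_{\omega,p}$ for the list given to the $p$-class of $\omega$. The fraction of accepting arcs is the expectation, over these choices, of
$$\mathbb P_{\omega,p}\big(\mathcal L_\omega\text{ is close to }\mathcal L_{\omega,p}\big),$$
where $\omega$ and $p$ are uniform. We bound this probability for any fixed choice.

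Define
$$Z_\beta(\omega,i)=\{\gamma_{i,\beta}:\ \gamma\in\mathcal L_{\omega,p}\text{ for some }p\text{ with }i\in I_\beta(p)\}.$$
This is a nonempty set of at most $m|\Pi|$ labels. Once the coordinates of $\omega$ other than $i$ are fixed, it depends only on the end of $\omega_i$ in $U_\beta$. We can therefore label each game vertex by a random member of its set.

Call $i$ *consistent* for $\omega$ if $Z_0(\omega,i)\times Z_1(\omega,i)$ meets the relation of $\omega_i$. In that case the random labelling satisfies $\omega_i$ with probability at least $(m|\Pi|)^{-2}$. So $i$ is consistent for at most a fraction $\delta m^2|\Pi|^2$ of all $\omega$. By the choice of $\delta$, at least 99% of all $\omega$ have no consistent coordinate.

Fix such an $\omega$ and a state $\gamma\in\mathcal L_\omega$. Since $\gamma$ is admissible, every $i$ has a side $\beta$ with $\gamma_{i,\beta}\notin Z_\beta(\omega,i)$. Thus one value of $\beta$ works for all $i$ in a set $J$ with $|J|\ge|I|/2$.

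For uniform $p$, the count $|I_\beta(p)\cap J|$ is a sum of $\kappa$ four-wise independent indicators. Its mean is at least $\kappa/2$. Its fourth central moment is at most $\kappa/4+3\kappa(\kappa-1)/16\le\kappa^2/4$. Hence
$$\mathbb P_p\big(|I_\beta(p)\cap J|<\kappa/4\big)\le64/\kappa^2.$$

Suppose the count is at least $\kappa/4$. Every state of $\mathcal L_{\omega,p}$ differs from $\gamma$ in all the entries $(i,\beta)$ with $i\in I_\beta(p)\cap J$. By (2), one step changes at most four of them. So at least $\kappa/16>3g$ steps are needed to reach $\mathcal L_{\omega,p}$ from $\gamma$.

A union bound over $\gamma\in\mathcal L_\omega$ gives total probability at most $0.01+64m/\kappa^2<0.03$. ∎

### 3.5. The network

Apply Lemma 3 to $\Theta_0$, with
$$L=2g^2,\qquad\Delta=2|\Pi|,\qquad\lambda=\lceil2m|I|\log|\Sigma|\rceil.$$
Call the results $\Theta_1$ and $Y_1$, and assume that the sampling succeeds. Nodes keep their colour vectors and arcs keep their kinds. Since $qs=|\Pi||V(\Theta_0)|$, both graphs have at least $0.99|\Pi|K\ge100m$ times as many arcs as nodes.

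We now define the core $G_0$. Above each node $a$ of $\Theta_1$, it has a *site* $s_a$, and a node $(a,\gamma)$ for every state $\gamma$ admissible at $a$. There are three types of edges.

- A *long edge* of cost $g$ joins $s_a$ to each $(a,\gamma)$.
- For each arc $aa'$ of kind $p$, a *short edge* of cost 1 joins $(a,\gamma)$ to $(a',\gamma')$ whenever a $p$-step takes $\gamma$ to $\gamma'$.
- Edges of cost $g^2$ form a path through all the sites. They serve only to make $G_0$ connected.

Let $c(G_0)$ be the total cost of these edges.

Next we change the options and the acceptance rule. In the system $\Theta_1^*$, on the same graph as $\Theta_1$, an option is any set of edges of $G_0$. An arc $aa'$ accepts $(A,A')$ if there is an edge set $M$ such that $A\cup A'\cup M$ connects $s_a$ to $s_{a'}$ and
$$c(A)+c(A')+g\,c(M)<g^2.\tag{3}$$
Let $Y_1^*$ be the corresponding cover, on the same graph as $Y_1$.

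**Lemma 5.** $\mathrm{val}(Y_1^*)\le\mathrm{val}(Y_1)+0.01$.

*Proof.* Fix an edge set $A_v$ for each node $v$ of $Y_1$. Consider a node $v$ above $a\in V(\Theta_1)$. If $c(A_v)<g^2$, let $B_v$ consist of $s_a$ and the ends of the edges in $A_v$. Otherwise let $B_v=\{s_a\}$. In both cases $|B_v|\le m$.

For each $y\in B_v$, choose an admissible state $\gamma$ such that $(a,\gamma)$ can be reached from $y$ along fewer than $g$ short edges. If there is none, choose any admissible state. The chosen states form a list $\mathcal L_v$.

Say that $v$ *flags* an incident arc if the image of that arc in $\Theta_1$ begins a path of at most $g^2$ edges from $a$ to the node below some $y\in B_v$. The girth exceeds $2g^2$, so each $y$ has at most one such path. Since $Y_1$ is a lift, $v$ flags at most $m$ arcs. Thus at most 1% of all arcs are flagged.

Let $vv'$ be an unflagged arc, above $aa'$, that accepts $(A_v,A_{v'})$. It suffices to show that $\mathcal L_v$ and $\mathcal L_{v'}$ are close. Take $M$ as in (3), and a simple path $P$ from $s_a$ to $s_{a'}$ in $A_v\cup A_{v'}\cup M$. It has fewer than $g^2$ edges.

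Let $y'$ be the first node of $P$ in $B_{v'}$. Let $y$ be the last node of $P$ in $B_v$ that comes no later than $y'$. The subpath $P'$ from $y$ to $y'$ has no edge of $A_v\cup A_{v'}$, so it lies in $M$. By (3), it consists of fewer than $g$ edges, all short.

The projection of $P$ to $\Theta_1$, together with $aa'$, is connected and has at most $g^2$ edges. It is therefore a tree. Delete $aa'$ from this tree. Since $v$ does not flag $vv'$, the node below $y$ lies in the component of $a$. Likewise, the node below $y'$ lies in the component of $a'$.

Consequently $P'$ uses a short edge above $aa'$. So the states chosen for $y$ and $y'$ give nodes within fewer than $g$ short edges of $y$ and $y'$, respectively. These two nodes are joined by fewer than $3g$ short edges, and each short edge is a step. ∎

### 3.6. The graph H

Apply Lemma 3 to $\Theta_1^*$, with
$$L=4c(G_0),\qquad\Delta=2|E(\Theta_1)|,\qquad\lambda=|E(G_0)|.$$
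Call the results $\Theta_2$ and $Y_2$, and again assume success. Let $\mu$ be the number of arcs of $Y_2$.

The graph $H$ consists of $Y_2$, undirected and with unit capacities, together with a terminal $t_v$ for each node $v$ of $Y_2$. The terminal $t_v$ is joined to $v$ by an edge of capacity $\deg_{Y_2}(v)/g$. The network $G$ has core $G_0$. If $v$ lies above $a\in V(\Theta_1)$, then $t_v$ is attached in $G$ to the site $s_a$.

**Lemma 6.** *If the game has value 1, then $\mathrm{OPT}\le4\mu$. If it has value at most $\delta$, then $\mathrm{OPT}\ge0.3\,g\mu$.*

*Proof.* Suppose a labelling satisfies every game edge. A node $v$ of $Y_2$ lies above some $\omega\in F^I$ and some $a\in V(\Theta_1)$. Place it at $(a,\gamma)$, where $\gamma_{i,\beta}$ is the label of the end of $\omega_i$ in $U_\beta$. This state is admissible.

Along an arc of kind $p$, the end of $\omega_i$ in $U_\beta$ can change only if $i\in I_{1-\beta}(p)$. Adjacent nodes of $Y_2$ are therefore placed at the ends of a short edge. Each $v$ is placed within distance $g$ of $t_v$. The total capacity of $H$ is at most $2\mu$, and its girth exceeds $4c(G_0)$. Lemma 2 gives
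$$\mathrm{OPT}\le\mu+\sum_v\frac{\deg_{Y_2}(v)}g\cdot g+\frac{c(G_0)\cdot2\mu}{2c(G_0)}=4\mu.$$

Now suppose the game has value at most $\delta$. Lemmas 4, 3, 5 and 3, in that order, give
$$\mathrm{val}(Y_2)\le0.03+0.02+0.01+0.02=0.08.$$
Take an optimal single-path template and optimal lengths $\ell_e$ from Lemma 1. For $f\in E(H)$, let
$$A_f=\{e\in E(G_0):\ell_e(f)\ge1/3\},$$
and abbreviate $A_{t_vv}$ to $A_v$. Then
$$3\,\mathrm{OPT}\ge\sum_{f\in E(H)}b(f)c(A_f)=\sum_{vv'\in E(Y_2)}\Big(c(A_{vv'})+\frac{c(A_v)+c(A_{v'})}g\Big).\tag{4}$$

For an arc $vv'$, the sequence $t_v,v,v',t_{v'}$ is a path of three edges in $H$. Its $\ell_e$-length is at least 1 for every $e\in P_{t_vt_{v'}}$. Hence $A_v\cup A_{v'}\cup A_{vv'}$ connects the two sites. If the term for $vv'$ in (4) is less than $g$, then (3) holds with $M=A_{vv'}$, and the arc accepts $(A_v,A_{v'})$. So at least $0.92\mu$ terms are at least $g$. ∎

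*Proof of Theorem 1.* Use the game of §3.2. The ratio between the two bounds of Lemma 6 exceeds $g/14$.

By (1), the quantities $|C|$, $|\Sigma|$ and, in the first thinning, $\Delta$ and $K$ are polynomial in $g$. Also $|I|=O(g^2)$. Thus the sizes of $\Theta_1$ and $G_0$, and the cost $c(G_0)$, are all $2^{O(g^2\log g)}$. After the second thinning,
$$2^{c(G_0)}\le n\le|F|^{|I|}\cdot2^{2^{O(g^2\log g)}},\tag{5}$$
and $|F|^{|I|}=\nu^{O(g^2\log g)}$. Distances in $G$ are integers no larger than $c(G_0)$, so $\Phi\le\log n$.

For (a), the graphs $\Theta_1$, $G_0$ and $\Theta_2$ do not depend on the input, and successful outcomes of Lemma 3 work for every cover. For fixed $g$ we can build such outcomes into the reduction. It is then deterministic and runs in polynomial time.

For (b), take $g=\lfloor\epsilon_1\sqrt{\log\log\nu/\log\log\log\nu}\rfloor$. Choose $\epsilon_1>0$ small enough that the last factor in (5) is at most $\nu$. The reduction takes time $\nu^{O(\log\log\nu)}$, and both thinnings succeed with probability at least $0.96$. Since $\log\log n=O(\log\log\nu)$, the gap is $\Omega(\sqrt{\log\log n/\log\log\log n})$. ∎

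## 4. Two gap examples

### 4.1. The multipath relaxation

Applying the same construction to a game with two vertices gives an unconditional bound.

**Theorem 2.** *There are arbitrarily large $H$-tope instances with $\Phi\le\log n$ and*
$$\mathrm{OPT}/\mathrm{MP}=\Omega\big(\sqrt{\log\log n/\log\log\log n}\big).$$

*Proof.* Let $U_0$ and $U_1$ be single vertices, and let $F=C=\Sigma$ be the integers modulo $1/\delta$. Give colour $k$ the relation $\{(x,x+k):x\in\Sigma\}$. Every labelling satisfies exactly one edge, so the value is $\delta$. Lemma 6 gives $\mathrm{OPT}\ge0.3\,g\mu$.

Give each node of $Y_2$ above $a\in V(\Theta_1)$ the uniform distribution on the nodes $(a,\gamma)$. Along an arc of kind $p$, keep all entries that a $p$-step must keep. Admissibility then determines the other entries uniquely. This defines a bijection between the admissible states at the two ends, and so a coupling supported on short edges.

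The calculation in Lemma 6, using the multipath part of Lemma 2, gives $\mathrm{MP}\le4\mu$. The size bounds (5) still hold, so $\Phi\le\log n$ and $\log\log n=O(g^2\log g)$. ∎

### 4.2. Hierarchical hubbing

For hubbing, a simpler example gives a larger gap. It uses the mod-2 homology cover, whose cut structure was exploited by Arzhantseva et al. [3]. The lower bound is a topological argument in the spirit of Rabinovich and Raz [21].

**Theorem 3.** *There are arbitrarily large instances with $\Phi\le\log n$ in which every hierarchical hubbing costs $\Omega(\log\log n)\cdot\mathrm{OPT}$. Here $H$ is cubic, has unit capacities, and consists only of terminals.*

*Proof.* Let $G_0=(V_0,E_0)$ be a connected cubic graph with girth at least $g$ and $2^{O(g)}$ nodes [10]. Give its edges unit cost. The nodes of $H$ are the pairs $(a,X)$ with $a\in V_0$ and $X\subseteq E_0$. For each edge $e=aa'$, join $(a,X)$ to $(a',X\triangle\{e\})$. The network has core $G_0$, with the terminal $(a,X)$ attached to $a$. Then $\Phi\le\log n$ and $\log\log n=O(g)$.

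If $(a,X)$ and $(a',X')$ are connected in $H$, then $X\triangle X'$ is the set of edges used an odd number of times by some $a$–$a'$ walk. It therefore contains an $a$–$a'$ path, which we use for this pair. Pairs in different components have no demand. Any demand routed over $e$ must cross, in $H$, the cut formed by the edges above $e$. Summing over $e$ gives $\mathrm{OPT}\le|E(H)|$.

Now fix a hubbing, and view its routes as walks in $G_0$. Call an edge $ij$ of $H$, above $e$, *straight* if cancelling backtracks reduces $P_{ij}$ to the single edge $e$.

The straight edges contain no cycle. Around such a cycle, the routes would concatenate to the image of a closed walk in a tree, which reduces to the empty walk. They would also reduce to the projection of the cycle, which is nonempty and has no backtracks. This contradicts the uniqueness of reduced walks.

So at least $|E(H)|-|V(H)|=|E(H)|/3$ edges are not straight. For each of them, $P_{ij}\cup\{e\}$ contains a cycle, and hence $P_{ij}$ uses at least $g-1$ distinct edges. The matrix with one unit of demand for each edge of $H$ lies in $\mathcal U_H$. This matrix alone forces cost at least $(g-1)|E(H)|/3$. ∎

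## 5. Networks of small aspect ratio

We now show that instances of polylogarithmic aspect ratio cannot give more than a doubly logarithmic bound. The proof combines the rounding of Kleinberg and Tardos [17] with the random radii of [6, 11]. After one coarse partition, each node chooses its centres from a measure of total mass $O(\Phi\log n)$. This mass replaces $n$ in the usual harmonic sum.

**Theorem 4.** *For any undirected $H$-tope instance, a randomized polynomial-time algorithm finds a hierarchical hubbing of expected cost $O(\log\Phi+\log\log n)\cdot\mathrm{MP}$.*

*Proof.* Scale costs so that the nonzero terminal distances lie in $[1,\Phi]$. Make $H$ connected by adding edges of capacity zero. Compute an optimal multipath template and optimal lengths from Lemma 1. Write $\ell_e(v,v')$ for the resulting distances in $H$, and define the pseudometric
$$\rho(v,v')=\sum_ec(e)\ell_e(v,v').$$
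Then $\sum_{vv'\in E(H)}b(vv')\rho(v,v')\le\mathrm{MP}$, and $\rho\ge d$ on terminals.

For $v\in V(H)$ and $y\in V$, put
$$\tilde d(v,y)=\min_{t\in W}\big(\rho(v,t)+d(t,y)\big).$$
This is 1-Lipschitz in $v$ with respect to $\rho$, and equals $d(v,y)$ when $v$ is a terminal.

*The coarse partition.* Bartal [4] shows how to partition any $n$-point pseudometric randomly into parts of diameter at most $\Lambda$, separating points at distance $x$ with probability $O(x\log n/\Lambda)$. Apply this to $\rho$ with $\Lambda=\Phi\log n$. Nodes $v,v'$ are separated with probability $O(\rho(v,v')/\Phi)$.

In each part that contains a terminal, fix one such terminal $r$. For each $v$ in the part, define a vector on $V$ by
$$a_v(y)=\Phi\,\mathbf 1_{y=r}+\sum_{e\ni y}c(e)\ell_e(v,r).$$
Then
$$\|a_v\|_1\le3\Phi\log n,\qquad\|a_v-a_{v'}\|_1\le2\rho(v,v').\tag{6}$$
If $v$ is a terminal and $\sigma\le\Phi$, we also have
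$$\sum_{y:\,d(v,y)\le\sigma}a_v(y)\ge\sigma.\tag{7}$$
When $d(v,r)\le\sigma$, this follows from the term at $r$. Otherwise, every $v$–$r$ path has cost at least $\sigma$ on edges with an end within distance $\sigma$ of $v$. Then (7) follows from $\ell_e(v,r)\ge\varphi_{vr}(e)$.

*Refinement.* For each scale $\sigma=2^j\in[1/8,\Phi]$, choose $R_\sigma$ uniformly in $[\sigma,2\sigma]$. Put
$$w_v(y)=a_v(y)\,\mathbf 1_{\tilde d(v,y)\le R_\sigma},\qquad w_v(*)=\max\Big\{0,\ \sigma-\sum_{y\in V}w_v(y)\Big\},$$
where $*$ is an extra symbol.

For each $y\in V\cup\{*\}$, cut a copy of $[0,\infty)$ at the values $w_v(y)$. Give each bounded piece an independent exponential clock whose rate is its length. Node $v$ considers, for every $y$, the pieces below $w_v(y)$, and selects the $y$ whose piece rings first. Given $R_\sigma$, two nodes select differently with probability at most
$$\frac{\|w_v-w_{v'}\|_1}{\|\max(w_v,w_{v'})\|_1}.\tag{8}$$
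By (7), no terminal selects $*$. Terminals with the same selection are therefore within distance $4\sigma$ of each other.

Fix $v,v'$ in the same part, and abbreviate $\rho(v,v')$ to $\rho$. Let $\bar a=\min(a_v,a_{v'})$ and $h(y)=\min\{\tilde d(v,y),\tilde d(v',y)\}$. Order $V$ by increasing $h$, and let $S(y)$ be the sum of $\bar a$ up to and including $y$.

The symbol $*$ at most doubles the numerator of (8). By (6), that numerator is at most
$$4\rho+2\sum_y\bar a(y)\,\mathbf 1_{h(y)\le R_\sigma<h(y)+\rho}.$$
The denominator is at least $\sigma\ge1/8$. It is also at least $S(y)$ whenever $h(y)\le R_\sigma$. The intervals $[\sigma,2\sigma]$ have disjoint interiors, so for each $y$,
$$\sum_\sigma\sigma\,\mathbb P\big(h(y)\le R_\sigma<h(y)+\rho\big)\le\rho.$$
It follows that
$$\sum_\sigma\sigma\,\mathbb P(v,v'\text{ select differently at scale }\sigma)\le4\rho(\log\Phi+4)+4\rho\sum_y\frac{\bar a(y)}{1/8+S(y)}.\tag{9}$$
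The last sum is at most $\ln(1+8\|\bar a\|_1)$, which is $O(\log\Phi+\log\log n)$ by (6).

*The tree.* Start with $V(H)$ and split it by the coarse partition. Refine the parts containing terminals by the selections at decreasing scales, and finish with singletons. The clusters form a tree $T$. Map each cluster to one of its terminals, or to the image of its parent if it has none. Give each tree edge the distance in $G$ between the images of its ends.

Terminals in a common cluster of scale $1/8$ are at distance zero. So if $v,v'$ are first separated at scale $\sigma$, their distance $d_T(v,v')$ in the tree is $O(\sigma)$. It is $O(\Phi)$ if the coarse partition separates them, and zero if only the final split does. By (9),
$$\mathbb E\,d_T(v,v')=O(\log\Phi+\log\log n)\,\rho(v,v').$$

Discarding the clusters without terminals gives a hubbing. Any demand in $\mathcal U_H$ sends, over the tree edge above a cluster, at most the capacity of the cut that the cluster defines in $H$. The hubbing therefore costs at most $\sum_{vv'\in E(H)}b(vv')d_T(v,v')$. Taking expectations proves the theorem. ∎

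## 6. Conclusion

Unless $\mathrm P=\mathrm{NP}$, the constant-factor results of [20] need some restriction on $H$. For polylogarithmic aspect ratio, Theorems 3 and 4 determine the worst-case loss of hierarchical hubbing up to a constant. Under the assumption of Theorem 1(b), no polynomial-time algorithm improves on that ratio by much more than a square root.

Three questions remain. The first is whether the exponent $1/2$ in Theorem 1 can be raised to 1. The second is whether a ratio polynomial in $\log\log n$ is possible for every aspect ratio. The third is whether the problem stays hard when every node of $H$ is a terminal, since our reduction relies on nonterminal nodes.
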